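# Parallel Global Minimization in Linear Expected Time for Nearly-Separable Nonlinear Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjustment of a survey network, such as the refinement of a cadastral map, is a large, sparse and nonconvex Nonlinear Least Squares (NLS) problem. Parallel Levenberg-Marquardt methods for it are only guaranteed to reach stationary points. We show that the global minimizer can be computed in expected time linear in the size of the network. We allow arbitrary smooth local measurements of bounded unknowns on a network of polynomial growth, together with a possibly very rough observation of each coordinate. We assume that exact measurements would determine the network stably, and that the errors are independent, with a noise level below a threshold that does not depend on the size. Such problems can have exponentially many local minimizers. The proposed method needs no initial guess. It returns all $n$ coordinates of the global minimizer, with certified accuracy $\varepsilon$, in $n\,\mathrm{polylog}(1/\varepsilon)$ expected operations. With high probability, a parallel implementation needs only one exchange of data, whose size is the number of coupling measurements times a polylogarithmic factor.

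Keywords: global optimization; sparse nonlinear least squares; nearly separable problems; network adjustment; multiscale analysis; distributed optimization.

## 1 Introduction

Surveying, sensor network localization and robotic mapping all estimate positions from noisy measurements, each of which involves a few nearby points. Distances, angles and offsets from a line are typical examples. The standard estimate is the solution of

$$\min_{x\in X}F(x),\qquad F(x)=\frac12\sum_{j=1}^m r_j(x)^2,\qquad r_j(x)=f_j(x)-y_j,\qquad X=[0,1]^n. \tag{1}$$

Here $f_j$ is the $j$-th measured quantity, suitably weighted, and $y_j$ is its observed value. Each coordinate is known beforehand to lie in a tolerance interval, which we shift and scale to $[0,1]$. For Gaussian errors, the global minimizer is the maximum likelihood estimate.

Fodor, Jakovetić, Krejić and Malaspina [1] study the unconstrained form of (1) for cadastral maps, where an old map supplies a noisy observation of every coordinate. These problems are nearly separable [2]: the variables split into blocks that few measurements couple. The Parallel Inexact Levenberg-Marquardt (PILM) method of [1] exploits this structure, and its accumulation points are proved to be stationary. Its authors regard a guarantee of global optimality for general measurements as extremely difficult, and assess the computed points numerically.

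Global guarantees in localization have mostly come from convex relaxation. For distance measurements, a semidefinite relaxation is exact on uniquely localizable networks with exact data [3], and satisfies error bounds under noise [4]. For pose synchronization, it is exact below a noise threshold that depends on the instance [5]. For range-aided mapping, it can certify a solution after the fact [6]. Chordal decompositions give roughly linear observed running times on chains and rings [7]. All these results concern particular kinds of measurements.

The general problem has an obstacle that grows with its size. At any fixed noise level, large errors occur at a positive fraction of the locations, and each of them can create competing local minimizers. Their objective values can differ by as little as $O(1/n)$. The choice between them then depends on distant parts of the network, where similar choices have to be made.

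Our contribution is a deterministic method, termed PMA (Parallel Multiscale Adjustment), that overcomes this obstacle. Whenever it stops, its output is within $\varepsilon$ of the global minimizer in every coordinate, whatever the data (Theorem 3.1). If the network is stably identifiable and the noise level is below a constant, its expected cost is $n\,\mathrm{polylog}(1/\varepsilon)$ (Theorem 3.2). Each coordinate is computed from the measurements within a random radius, whose tail is bounded independently of $n$. Communication is therefore governed by the number of coupling measurements (Corollary 4.1). To our knowledge, no polynomial-time method was previously known in this setting.

Several earlier results show that solutions depend locally on the data. Shin, Anitescu and Zavala [8] prove exponential decay of sensitivity for a local solution, assuming uniform second-order conditions. Gamarnik, Goldberg and Weber [9] obtain near-optimal decentralized solutions of discrete problems with random costs and weak interactions. El Alaoui and Montanari [10] show that local estimators attain the asymptotic Bayes risk on amenable graphs with side information. Separately, Cortild and Cartis [11] use random perturbations to improve complexity bounds for convex and gradient-dominated functions.

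Our induction over length scales adapts the multiscale analysis of Fröhlich and Spencer [12], and is related to Imbrie's work on ground states in a random field [13]. Lemma 3.5 is a continuous form of the isolation lemmas used in smoothed analysis [14]. Locality alone does not give polynomial time, because exhaustive search over polylogarithmically many variables is too expensive. We therefore branch only on unresolved variables, and bound the second moment of the size of the search. That bound uses a change of variables due to Klartag [15].

Section 2 presents the method and Section 3 analyzes it. Section 4 treats the parallel implementation and gives two examples.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $J(x)$ for the Jacobian of $f=(f_1,\dots,f_m)$, and $H(x)$ for the Hessian of $F$. Index sets used as subscripts denote subvectors, submatrices and factors of a box. A box is a product of nonempty closed intervals, some of which may be points. Real arithmetic operations, and evaluations of one $f_j$ and its first two derivatives, have unit cost.

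## 2 Parallel Multiscale Method

Let $V_j$ be the nonempty set of variables on which $f_j$ depends. Two variables are adjacent if they lie in a common $V_j$, and $N(i,t)$ is the ball of radius $t$ around $i$ in the resulting graph. For a set $A$ of variables, $\partial A$ is the set of its neighbors outside $A$, and

$$A^+=A\cup\partial A,\qquad E(A)=\{j:V_j\cap A\ne\emptyset\},\qquad F_A=\frac12\sum_{j\in E(A)}r_j^2.$$

The function $F_A$ depends only on $x_{A^+}$. We say that $x\in X$ is *optimal on $A$* if it minimizes $F$, or equivalently $F_A$, among the points of $X$ that agree with it outside $A$. A global minimizer is optimal on every set.

**Assumption A1.** There are $d,\Lambda\ge1$ such that each variable lies in at most $\Lambda$ of the sets $V_j$, and $|N(i,t)|\le\Lambda t^d$ for all $i$ and all $t\ge1$.

This is our quantitative form of near-separability. It holds with $d=2$ for points in the plane when the density of points, the range of measurements and the number of measurements per point are bounded.

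**Assumption A2.** Each $f_j$ is $C^3$ on $X$, and its partial derivatives of orders one to three are bounded by $\Lambda$. The first $n$ measurements are coordinate observations: $f_i(x)=w_ix_i$ with $w_i>0$.

Distances, angles and signed offsets are covered if the tolerance intervals keep them away from their singularities.

Since $|V_j|\le\Lambda$, we have $\|J(x)\|\le\Lambda^2$ and $|r_j(x)-r_j(0)|\le\Lambda^2$ on $X$. Define

$$\nu_i=\Big\lceil 2\Lambda^2\big(1+\max\{|r_j(0)|:\ j>n,\ i\in V_j\}\big)^{1/2}\Big\rceil ,$$

where an empty maximum is zero. By the product rule, every second or third partial derivative of $F$ that involves $x_i$ is bounded by $\nu_i^2$ on $X$. The integers $\nu_i$ do not depend on the coordinate observations.

For convex subproblems we use the following property of the ellipsoid method [16, Theorem 2.4]. Suppose that a differentiable convex function varies by at most $\Delta$ on a box in $\mathbb R^s$. Then a point of the box with value within $\alpha\le\Delta$ of the minimum can be found at a cost polynomial in $s$ and $\log(2\Delta/\alpha)$. If the function is strongly convex with modulus $\mu$, that point is within $\sqrt{2\alpha/\mu}$ of the minimizer.

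At level $k$, the method holds a box $Y^k$ containing all global minimizers, and a set $U_k$ of *unresolved* variables. On $Y^k$, the function $F$ will be strongly convex in the remaining variables. The first box comes from a grid search on neighborhoods of constant size. Its parameters $\rho,\ell,\delta,h$ are fixed in Section 3 in terms of $d$, $\Lambda$ and a number $\omega>0$.

**Algorithm 2.1 (Initialization).**

1. For each $i$, put $A=N(i,\ell)$. If $|r_j(0)|>\Lambda^2+1$ for some $j\in E(A)$, set $Y_i^0=[0,1]$. Otherwise consider the grid of mesh $h$ in $[0,1]^{A^+}$. Keep a grid point $z$ if $F_A(z)\le F_A(z')+2\delta$ for all grid points $z'$ with $z'_{\partial A}=z_{\partial A}$. Let $Y_i^0$ be the smallest interval containing $[z_i-h,z_i+h]\cap[0,1]$ for all kept $z$.
2. Let $c$ be the center of $Y^0$. Declare $i$ resolved if, for $A=N(i,\ell)$, all intervals $Y_a^0$ with $a\in A^+$ have length at most $4\rho$, and $H_{AA}(c)\succeq\frac34\omega^2I$. Let $U_0$ consist of the other indices.

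Given an integer $L_0$, define the scales

$$L_{k+1}=L_k^4,\qquad \ell_0=\ell,\qquad \ell_k=L_k\quad(k\ge1).$$

To resolve a variable, we surround it by a wide shell of resolved variables. A convex problem determines the solution in the middle of the shell. Inside, we apply branch and bound to the unresolved variables only.

**Algorithm 2.2 (Refinement at $i\in U_k$).** Put $L=L_k$, $M=L^4$, $\theta=2^{-L}$, $Y=Y^k$ and $\Omega=N(i,M)$.

1. Fail if $|U_k\cap\Omega|>L$, or if $|r_j(0)|>L$ for some $j\in E(\Omega)$.
2. Choose $D\in121L^2\{1,\dots,L+1\}$ such that the shell $T=\{a:|\operatorname{dist}(i,a)-D|\le60L^2\}$ misses $U_k$. Put $A=N(i,D-1)$. Minimize $F$ over $Y_T$ to within distance $\theta^{60}$, with the other variables at the center of $Y$. Let $\hat x_{\partial A}$ be the restriction of the result to $\partial A$.
3. Put $S=U_k\cap A$, $s=|S|$, and
$$G(v)=F_A(v,\hat x_{\partial A}),\qquad \Psi(v_S)=\min_{v_{A\setminus S}\in Y_{A\setminus S}}G(v)\quad(v_S\in Y_S).$$
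Let $\Gamma_t$ be the grid in $[0,1]^S$ with mesh $2^{-t}/\nu_a$ in coordinate $a$. For $t=0,\dots,20L$:
   - Examine the closed cells of $\Gamma_t$ that meet $Y_S$ and, if $t>0$, lie in a cell retained at stage $t-1$.
   - For each examined cell $Q$, compute $\Psi$ to within $\theta^{50}$ at the vertices of $Q\cap Y_S$. Let $\psi(Q)$ be the least computed value.
   - Retain $Q$ if $\psi(Q)\le\psi(Q')+s4^{-t}$ for all $Q'$ examined at this stage.
4. Choose $\hat x_S\in Y_S$ in a cell retained at the last stage. Fail unless all cells retained at that stage are contained in $\{v:\|v-\hat x_S\|_\infty\le\theta^{10}\}$. Compute $\hat x_{A\setminus S}\in Y_{A\setminus S}$ within $\theta^{10}$ of the minimizer that defines $\Psi(\hat x_S)$.
5. For $a\in A$, set $Y'_a=\{0\}$ if $\partial_aF(\hat x)>\theta^7$, and $Y'_a=\{1\}$ if $\partial_aF(\hat x)<-\theta^7$. Let $A'$ consist of the other indices of $A$. For $a\in A'\cup\partial A$, set $Y'_a=Y_a\cap[\hat x_a-\theta^8,\hat x_a+\theta^8]$. Outside $A^+$, set $Y'_a=Y_a$.
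6. Fail unless $H_{A'A'}(\hat x)\succeq\theta^4I$. Otherwise return $Y'$.

**Algorithm 2.3 (PMA).** Given $\varepsilon\in(0,1/2]$, put $q=\lceil\log_2(2/\varepsilon)\rceil$.

1. Run Algorithm 2.1.
2. For $k=0,1,\dots$, while $U_k\ne\emptyset$, run Algorithm 2.2 at all $i\in U_k$ in parallel. Let $Y^{k+1}$ be the intersection of $Y^k$ with all returned boxes. Let $U_{k+1}$ be the set of indices at which the refinement failed.
3. For each $i$, find the least $k=k_i$ such that $T=N(i,q\ell_k)$ misses $U_k$. Minimize $F$ over $Y^k_T$ to within distance $\varepsilon/2$, with the other variables at the center of $Y^k$. Output the $i$-th coordinate $\tilde x_i$ of the result, and the radius $R_i=(q+4)\ell_{k_i}$.

**Remark 2.1.** The $L+1$ candidate shells in Algorithm 2.2 are disjoint. For large $L$ they lie in $\Omega$ together with their boundaries, so one of them misses $U_k$. All choices are made by fixed rules that use only the local information read by the step. Only intervals that change are stored. Once $U_k$ is empty, we regard all later levels as equal to level $k$.

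## 3 Convergence Analysis

Assumptions A1 and A2 hold throughout this section, and $C$ denotes constants that depend only on $d,\Lambda,\omega$.

Bounding row and column sums gives a constant $C_0=C_0(\Lambda)$ with the following property. If $|r_j(0)|\le\Lambda^2+1$ for all $j\in E(A)$, then for $x,x'\in X$,

$$\begin{gathered}\|H_{A,\partial A}(x)\|\le C_0,\qquad \|H_{AA}(x)-H_{AA}(x')\|\le C_0\|(x-x')_{A^+}\|_\infty,\\ \|(H(x)-J(x)^\top J(x))_{AA}\|\le C_0\max_{j\in E(A)}|r_j(x)|.\end{gathered}\tag{2}$$

We fix the parameters in the following order.

- Put $\rho=\min\{1/5,\ \omega^2/(16C_0)\}$ and $b=4\max\{\Lambda^2/\omega,\ C_0/\omega^2\}$.
- Take an integer $\ell\ge\Lambda^2+1$ with $2^{-\ell}\le\omega^2/4$ and $\Lambda\ell^d(1+b^{-2})^{-\ell}\le\rho^2$.
- Take $\delta,\eta\in(0,\rho]$ with $2\Lambda\ell^{d/2}\eta+\sqrt{6\delta}\le\omega\rho/2$.
- Take $h\le\rho$, with $1/h$ an integer, so small that each $F_A$ searched in Algorithm 2.1 changes by at most $\delta$ when every variable moves by at most $h$.

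We always assume that $L_0$ exceeds a sufficiently large constant $C$. In particular $L_0\ge\ell$, and for $L\ge L_0$ each of the finitely many polynomial factors in $L$ below is at most $2^{L/2}$.

The choice of $\ell$ gives the implication

$$\|u_A\|\le b\|u_{\partial A}\|\ \text{ for all }A=N(i,t),\ 0\le t<\ell\quad\Longrightarrow\quad |u_i|\le\rho\|u_{N(i,\ell)}\|_\infty. \tag{3}$$

Indeed, the hypothesis gives $\|u_{A^+}\|^2\ge(1+b^{-2})\|u_A\|^2$. Hence $(1+b^{-2})^\ell u_i^2\le\Lambda\ell^d\|u_{N(i,\ell)}\|_\infty^2$.

### 3.1 Global Optimality

In this subsection the data are arbitrary. Let $Y\subseteq X$ be a box. A pair $(\bar H,u)$ is *admissible* for $Y$ if $\bar H$ lies in the convex hull of $\{H(x):x\in Y\}$, and $u_a=0$ whenever $Y_a$ is a point. Consider the inequality

$$u_a(\bar Hu)_a\le2^{-L}u_a^2. \tag{4}$$

We call $i$ *$L$-regular on $Y$* if every admissible pair that satisfies (4) for all $a\in N(i,L)$ also satisfies

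$$|u_i|\le\tfrac12\|u_{N(i,L)}\|_\infty.$$

Regularity is preserved when $Y$ shrinks or $L$ increases.

**Lemma 3.1.** *Suppose that every index in $T$ is $L$-regular on $Y$, and let $q\ge1$ be an integer.*

i) *If an admissible pair satisfies (4) on $T$, and $N(i,qL)\subseteq T$, then $|u_i|\le2^{-q}\|u_T\|_\infty$.*

ii) *With the other variables fixed in $Y$, the function $F$ is strongly convex on $Y_T$ with modulus $2^{-L}$.*

iii) *Suppose that $x,x'\in Y$ each minimize $F$ over $Y_T$, given their own remaining coordinates. If $N(i,qL)\subseteq T$, then $|x_i-x'_i|\le2^{-q}$.*

*Proof.* Applying the definition $q$ times gives i).

For ii), let $T'$ consist of the indices $a\in T$ for which $Y_a$ is not a point. Suppose that $H_{T'T'}(x)$ has an eigenvalue at most $2^{-L}$ for some $x\in Y$. Extend an eigenvector by zero. It then satisfies (4) at every index, and regularity fails at a coordinate of largest modulus.

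For iii), put $u=x-x'$ and $\bar H=\int_0^1H(x'+tu)\,dt$. This pair is admissible. For $a\in T$, optimality gives $u_a\partial_aF(x)\le0\le u_a\partial_aF(x')$, so $u_a(\bar Hu)_a\le0$. Now apply i) with $\|u\|_\infty\le1$. ∎

Let $\mathrm P(k)$ be the statement that the following hold for every $i$.

(a) The interval $Y_i^k$, and whether $i\in U_k$, are determined by the $y_j$ with $j\in E(N(i,3\ell_k))$.

(b) If $x\in X$ is optimal on $N(i,3\ell_k)$, then $x_i\in Y_i^k$.

(c) If $i\notin U_k$, then $i$ is $\ell_k$-regular on $Y^k$, and $|r_j(0)|\le\ell_k$ for $j\in E(\{i\})$.

**Lemma 3.2.** *Statement $\mathrm P(0)$ holds.*

*Proof.* The computation for $i$ uses only measurements in $E(N(i,2\ell+1))$, which gives (a).

For (b), we may assume that the grid search was performed. Let $x$ be optimal on $A=N(i,\ell)$, and let $z$ be a grid point nearest to $x_{A^+}$. For every grid point $z'$ with $z'_{\partial A}=z_{\partial A}$,

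$$F_A(z)\le F_A(x)+\delta\le F_A(z'_A,x_{\partial A})+\delta\le F_A(z')+2\delta.$$

So $z$ is kept, and $x_i\in Y_i^0$.

For (c), let $i\notin U_0$. Since $4\rho<1$, the residual check at $i$ was passed. This gives the residual bound, and (2) applies to all subsets of $N(i,\ell)$. Let an admissible pair satisfy (4) on $N(i,\ell)$ with $L=\ell$, and let $A=N(i,t)$ with $t<\ell$. By (2),

$$\bar H_{AA}\succeq(\tfrac34\omega^2-2\rho C_0)I\succeq\tfrac12\omega^2I.$$

Summing (4) over $A$ gives $\frac14\omega^2\|u_A\|^2\le C_0\|u_A\|\|u_{\partial A}\|$. Regularity follows from (3). ∎

**Lemma 3.3.** *Assume $\mathrm P(k)$, and suppose that the refinement at $i\in U_k$ passes line 1. Let $x\in X$ be optimal on $N(i,2M)$.*

i) *At every stage, $x_S$ lies in a retained cell.*

ii) *Every cell retained at stage $t$ contains $z_S$ for some $z\in X$ that agrees with $x$ outside $A$ and satisfies $F(z)\le F(x)+\frac32s4^{-t}$.*

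iii) *If line 4 is passed, then $\|(x-\hat x)_{A^+}\|_\infty\le\theta^8$ and $x_{A^+}\in Y'_{A^+}$.*

iv) *If line 6 is passed, then $Y'\subseteq Y$ and $i$ is $M$-regular on $Y'$.*

*Proof.* Line 1 gives $\nu_a\le L$ on $\Omega$, and (b) gives $x_\Omega\in Y_\Omega$. By (c) and Lemma 3.1 ii), the subproblems on $T$ and on $A\setminus S$ are strongly convex with modulus $\theta$.

Replacing the coordinates of $x$ outside $\Omega$ by those of a point of $Y$ does not affect optimality on $T$. For $a\in\partial A$ we have $N(a,60L^2)\subseteq T$. Lemma 3.1 iii), with $q=60L$, therefore gives

$$\|(x-\hat x)_{\partial A}\|_\infty\le2\theta^{60}.$$

Integrating the mixed second derivatives, we obtain for all $v\in[0,1]^A$

$$\big|G(v)-G(x_A)-F(v,x_{A^c})+F(x)\big|\le2\Lambda|A|L^2\theta^{60}\le\theta^{50}. \tag{5}$$

Write $\Psi_*=\min_{Y_S}\Psi=\min_{Y_A}G$. Since $x$ is optimal on $A$, inequality (5) gives

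$$\Psi_*\le\Psi(x_S)\le G(x_A)\le\Psi_*+\theta^{50}.$$

We next record a rounding property. If $g''\le\nu^2$ on an interval of length at most $2^{-t}/\nu$, then the smaller endpoint value is at most $\min g+4^{-t}/8$. Apply this to one coordinate of $S$ at a time. It shows that the $S$-part of a point can be moved to a vertex of its cell $Q$ while increasing $F$, or $G$, by at most $s4^{-t}/8$. The same holds with $Q\cap Y_S$ in place of $Q$.

Consequently, an examined cell $Q$ that contains $x_S$ satisfies

$$\psi(Q)\le\Psi_*+2\theta^{50}+s4^{-t}/8.$$

Every examined cell $Q'$ satisfies $\psi(Q')\ge\Psi_*-\theta^{50}$. As $4^{-t}\ge\theta^{40}$, the cell $Q$ is retained. Induction on $t$ proves i).

Comparison with this cell shows that every retained cell contains $v_S$ for some $v\in Y_A$ with

$$G(v)\le\Psi_*+3\theta^{50}+\tfrac98s4^{-t}.$$

By (5), the point $z=(v,x_{A^c})$ satisfies ii).

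Suppose that line 4 is passed. By i), $\|x_S-\hat x_S\|_\infty\le\theta^{10}$. Compare $x_{A\setminus S}$ with the minimizer that defines $\Psi(\hat x_S)$. They minimize, over the same box, two functions with convexity modulus $\theta$ whose gradients differ by at most $L^C\theta^{10}$. Their distance is therefore at most $L^C\theta^9$, which proves the first claim of iii). It follows that

$$|\partial_aF(x)-\partial_aF(\hat x)|\le\Lambda L^2\theta^8<\theta^7\qquad(a\in A). \tag{6}$$

If $\partial_aF(\hat x)>\theta^7$, then $\partial_aF(x)>0$, and optimality forces $x_a=0$. The other sign is symmetric. This completes iii).

Apply iii) to a global minimizer. It shows that each point assigned in line 5 lies in $Y_a$ and within $\theta^8$ of $\hat x_a$. In particular $Y'\subseteq Y$.

Now let $(\bar H,u)$ be admissible for $Y'$ and satisfy (4) on $\Omega$, with $M$ in place of $L$. Line 6 and the bound on third derivatives give $\bar H_{A'A'}\succeq\frac12\theta^4I$. Also $u$ vanishes on $A\setminus A'$. Summing (4) over $A$ yields

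$$\tfrac14\theta^4\|u_A\|\le\Lambda L^2\|u_{\partial A}\|.$$

By Lemma 3.1 i), $\|u_{\partial A}\|_\infty\le\theta^{60}\|u_\Omega\|_\infty$. Hence $|u_i|\le\frac12\|u_\Omega\|_\infty$, which proves iv). ∎

**Theorem 3.1.** *Statement $\mathrm P(k)$ holds for every $k$. If PMA stops, then $\tilde x_i$ is computed from the measurements in $E(N(i,R_i))$, and*

$$|\tilde x_i-x_i^*|\le\varepsilon$$

*for every global minimizer $x^*$ of (1). The inequality remains true if the measurements outside $E(N(i,R_i))$ are changed arbitrarily.*

*Proof.* We use induction, starting from Lemma 3.2. Assume $\mathrm P(k)$. The refinement at $i$ depends only on measurements in $E(N(i,2M))$. It changes only intervals with index $a\in N(i,M)$, and for these $N(i,2M)\subseteq N(a,3M)$. This gives (a) at level $k+1$, and Lemma 3.3 iii) gives (b). Part (c) follows from line 1, Lemma 3.3 iv) and the monotonicity of regularity.

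Let $k=k_i$ and $T=N(i,q\ell_k)$. By (a), finding $k_i$ and solving the problem on $T$ use only the stated measurements. Let $x$ be optimal on $N(i,R_i)$. By (b), $x_{T^+}\in Y^k_{T^+}$. After we move its other coordinates into $Y^k$, Lemma 3.1 iii) gives

$$|\tilde x_i-x_i|\le\varepsilon/2+2^{-q}\le\varepsilon.$$

Finally, optimality on $N(i,R_i)$ does not involve the other measurements. ∎

### 3.2 Complexity and Locality

We now assume that the data are noisy measurements of a true configuration $\bar x\in(0,1)^n$.

**Assumption A3.** For all $x\in X$, $\ \|f(x)-f(\bar x)\|\ge\omega\|x-\bar x\|$.

**Assumption A4.** We have $y=f(\bar x)+\xi$, where the errors $\xi_j$ are independent and $\mathbb P(|\xi_j|>t)\le2e^{-t^2/(2\sigma^2)}$ for all $t>0$. For $i\le n$, the variable $w_i\xi_i$ has a density bounded by $\sigma^{-2}$.

Assumption A4 holds for $N(0,\sigma^2)$ errors whenever $w_i\ge\sigma$. The $i$-th coordinate is then observed with standard deviation $\sigma/w_i$, which may be as large as the whole tolerance interval.

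Assumption A3 does not exclude spurious local minimizers, even for exact data. It holds for arbitrary further measurements if all $w_i\ge\omega$. It can also hold when only a few points have accurate coordinates. By compactness, a finite subnetwork satisfies the inequality with some positive constant if exact data determine it uniquely and its Jacobian at the truth has full column rank. Suppose that such subnetworks, with a common constant $\omega'$, cover all variables and use each measurement at most $c$ times. Summing their squared inequalities gives A3 with $\omega=\omega'/\sqrt c$.

From now on A3 and A4 hold, and $\sigma$ is below a sufficiently small constant $\sigma_0(d,\Lambda,\omega)\le1$. We put

$$L_0=\lceil1/\sigma\rceil,\qquad p_k=2^{-L_k^{1/4}}.$$

**Lemma 3.4.** *For every $i$, $\ \mathbb P(i\in U_0)\le p_0$.*

*Proof.* We show that $i$ is resolved if $|\xi_j|\le\eta$ for all $j\in E(N(i,2\ell+1))$. This event fails with probability at most $Ce^{-\eta^2/(2\sigma^2)}\le p_0$.

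Let $a\in N(i,\ell+1)$. The residual check at $a$ is passed. Let $z$ be a grid point kept for $a$, extend it by $\bar x$, and put $u=z-\bar x$. By the choice of $h$, changing $z$ within $N(a,\ell)$ decreases $F$ by at most $3\delta$.

Fix $A=N(a,t)$ with $t<\ell$, and write $|\cdot|_A$ for the Euclidean norm of the components in $E(A)$. Comparing $z$ with $(\bar x_A,z_{A^c})$ gives

$$|f(z)-y|_A\le\Lambda^2\|u_{\partial A}\|+|\xi|_A+\sqrt{6\delta}.$$

Assumption A3, applied to $(z_A,\bar x_{A^c})$, gives

$$\omega\|u_A\|\le|f(z)-y|_A+|\xi|_A+\Lambda^2\|u_{\partial A}\|.$$

Since $|\xi|_A\le\Lambda\ell^{d/2}\eta$, these combine to

$$\omega\|u_A\|\le2\Lambda^2\|u_{\partial A}\|+\omega\rho/2.$$

If $|u_a|>\rho$, this yields $\|u_A\|\le b\|u_{\partial A}\|$ for all $t<\ell$, and (3) gives the contradiction $|u_a|\le\rho$.

Thus $Y_a^0\subseteq[\bar x_a-2\rho,\bar x_a+2\rho]$ for all $a\in N(i,\ell+1)$. As $\bar x$ is interior, A3 implies $J(\bar x)^\top J(\bar x)\succeq\omega^2I$. For $A=N(i,\ell)$, the bounds (2) now give

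$$H_{AA}(c)\succeq(\omega^2-C_0\eta-2C_0\rho)I\succeq\tfrac34\omega^2I.\qquad∎$$

Up to an additive constant, the coordinate observation $y_a$ enters $F$ only through the term $-\tau_ax_a$, where $\tau_a=w_ay_a$. The $\tau_a$ are independent, with densities at most $L_0^2$. Such terms make the minimizer nondegenerate even where it is far from $\bar x$.

**Lemma 3.5.** *Let $g$ be $C^1$ on $[0,1]^s$, and let $\tau_1,\dots,\tau_s$ be independent with densities at most $\phi$. Put $g_\tau(x)=g(x)-\tau^\top x$, and let $\kappa>0$. With probability at least $1-3s\phi\kappa$, the function $g_\tau$ has a unique minimizer $x^\circ$, and*

$$g_\tau(x)\ge g_\tau(x^\circ)+\frac\kappa2\|x-x^\circ\|_\infty^2\ \text{ for all }x,\qquad |\partial_ag_\tau(x^\circ)|>\kappa\ \text{ whenever }x_a^\circ\in\{0,1\}.$$

*Proof.* Fix $a$ and all components of $\tau$ except $\tau_a$. Minimizing over the other variables leaves a function $\varphi(v)-\tau_av$ of $v=x_a$, with $\varphi$ continuous. Let $v(t)$ be the least minimizer of $\varphi(v)-\frac\kappa2v^2-tv$ on $[0,1]$. It is nondecreasing in $t$. If $\tau_a=t+\kappa v(t)$, then

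$$\varphi(v)-\tau_av=\Big(\varphi(v)-\frac\kappa2v^2-tv\Big)+\frac\kappa2(v-v(t))^2+\text{const},$$

so the growth inequality holds in coordinate $a$. The range of the increasing map $t\mapsto t+\kappa v(t)$ omits only its jumps, whose total length is at most $\kappa$. A union bound over $a$ gives growth and uniqueness, except with probability $s\phi\kappa$.

Next fix $e\in\{0,1\}$, and consider the values of $\tau_a$ for which the minimizer is unique and has $x_a^\circ=e$. On the face $x_a=e$, changing $\tau_a$ only adds a constant. So the minimizer is the same point for all these values. Optimality fixes the sign of $\partial_ag(x^\circ)-\tau_a$. Its modulus is therefore at most $\kappa$ only for $\tau_a$ in an interval of length $\kappa$. A union bound over $a$ and $e$ completes the proof. ∎

The next lemma shows that a ball at the next scale contains very few unresolved variables.

**Lemma 3.6.** *Suppose that $\mathbb P(a\in U_t)\le p_t$ for all $a$ and all $t\le k$. Then, for every $i$,*

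$$\sum_{\emptyset\ne S\subseteq N(i,L_{k+1})}L_0^{2|S|}\ \mathbb P(S\subseteq U_k)^{1/2}\le2^{-L_k^{1/8}}.$$

*Proof.* To each $S$ assign a chain $S=S_{-1}\supseteq S_0\supseteq\dots\supseteq S_k$. Here $S_t$ is a maximal subset of $S_{t-1}$ with pairwise distances greater than $7\ell_t$. Then $S_{t-1}$ lies in the $7\ell_t$-neighborhood of $S_t$. That neighborhood has at most $v_t|S_t|$ elements, where $v_t=\Lambda(7\ell_t)^d$.

By (a), the events $\{a\in U_t\}$ for $a\in S_t$ depend on disjoint sets of measurements, so they are independent. Since $U_k\subseteq U_t$, we get $\mathbb P(S\subseteq U_k)\le p_t^{|S_t|}$ for each $t\le k$. Put $z_t=p_t^{2^{-t-2}}$. As $\sum_t2^{-t-2}\le1/2$,

$$\mathbb P(S\subseteq U_k)^{1/2}\le\prod_{t=0}^kz_t^{|S_t|}.$$

Put $B=(1+L_0^2)^{v_0}$. Since $v_0$ is a constant, $Bv_{t+1}\le L_t^C$. Also $2^t\le\log_2L_t$. Hence, for large $L_0$,

$$2Bz_tv_{t+1}\le2^{-L_t^{1/8}}\qquad(t\ge0). \tag{7}$$

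We sum over all chains, beginning with the largest set. For fixed $S_0$, the sum of $L_0^{2|S|}$ over $S$ is at most $B^{|S_0|}$. For $t<k$ and fixed $S_{t+1}$, inequality (7) gives

$$\sum_{S_t}(Bz_t)^{|S_t|}\le\exp(Bz_tv_{t+1}|S_{t+1}|)\le B^{|S_{t+1}|}.$$

The last sum runs over nonempty $S_k\subseteq N(i,L_{k+1})$. It is at most $\exp(Bz_kv_{k+1})-1\le2Bz_kv_{k+1}$, and (7) concludes the proof. ∎

**Lemma 3.7.** *For all $i$ and $k$, $\ \mathbb P(i\in U_k)\le p_k$.*

*Proof.* Lemma 3.4 gives the case $k=0$. Assume the claim up to level $k$, and use the notation of Algorithm 2.2. Apply Lemma 3.6 to the sets of size $L+1$, and use $|r_j(0)|\le|\xi_j|+\Lambda^2$. The probability of failure in line 1 is then at most

$$L_0^{-2L}+2\Lambda^2M^de^{-(L-\Lambda^2)^2/2}\le\theta/2.$$

The box $Y$ depends on the coordinate observations, so Lemma 3.5 cannot be applied on it. We apply it instead on the deterministic face

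$$X^\circ=\{x\in X:\ x_a=0\text{ for }a\notin N(i,2M)\}. \tag{8}$$

Condition on all data except the coordinate observations in $N(i,2M)$, and take $\kappa=\theta^2$. The conclusion of Lemma 3.5 fails with probability at most $3\Lambda(2M)^dL_0^2\theta^2\le\theta/2$. Suppose that it holds and that line 1 is passed. We show that the refinement succeeds.

The minimizer $x^\circ$ on $X^\circ$ is optimal on $N(i,2M)$, so Lemma 3.3 applies to it. By part ii), every cell retained at the last stage contains $z_S$ for some $z\in X^\circ$ with

$$\tfrac12\theta^2\|z-x^\circ\|_\infty^2\le F(z)-F(x^\circ)\le\tfrac32L\theta^{40}.$$

These cells have sides at most $\theta^{20}$. All their points are therefore within $\theta^{18}$ of $x_S^\circ$ in the maximum norm, and line 4 is passed.

For $a\in A'$, inequality (6) gives $|\partial_aF(x^\circ)|\le2\theta^7<\kappa$. Hence $0<x_a^\circ<1$. Quadratic growth in these interior coordinates gives $H_{A'A'}(x^\circ)\succeq(\theta^2/|A|)I$. By Lemma 3.3 iii),

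$$H_{A'A'}(\hat x)\succeq\big(\theta^2/|A|-L^C\theta^8\big)I\succeq\theta^4I.$$

So line 6 is passed as well, and $\mathbb P(i\in U_{k+1})\le\theta=p_{k+1}$. ∎

It remains to bound the size of the search. The set of variables on which we branch depends on the data, so we need a second moment.

**Lemma 3.8.** *Let $\Gamma=\prod_{a=1}^s\{0,1/n_a,\dots,1\}$, with positive integers $n_a$, and let $g:\Gamma\to\mathbb R$ be arbitrary. Let $\tau_1,\dots,\tau_s$ be independent with densities at most $\phi$. Let $Z$ be the number of points at which $g(v)-\tau^\top v$ is within $\alpha$ of its minimum. Then, for every $\beta>0$,*

$$\mathbb EZ^2\le e^{2\beta\alpha}(2\pi e)^s\prod_{a=1}^s\Big(\frac1{12}+\frac{\phi n_a^2}{\beta}\Big).$$

*Proof.* For fixed $\tau$, draw $v\in\Gamma$ with probability proportional to $\exp(-\beta(g(v)-\tau^\top v))$. Let $\Sigma\succ0$ be its covariance matrix. Each point has probability at most $e^{\beta\alpha}/Z$, so the entropy of $v$ is at least $\log Z-\beta\alpha$.

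Put $P=\operatorname{diag}(n_a)$, and add to $Pv$ an independent uniform vector in the unit cube. The differential entropy of the sum equals the entropy of $v$, and its covariance is $P\Sigma P+I/12$. The Gaussian has the largest differential entropy for a given covariance [17]. Therefore

$$Z^2\le e^{2\beta\alpha}(2\pi e)^s\det(I/12+P\Sigma P).$$

Expanding in principal minors gives

$$\det(I/12+P\Sigma P)=\sum_{T\subseteq\{1,\dots,s\}}12^{|T|-s}\det\Sigma_{TT}\prod_{a\in T}n_a^2.$$

Fix $T$ and the components of $\tau$ outside $T$. The map from $\tau_T$ to the mean of $v_T$ has the symmetric positive definite Jacobian $\beta\Sigma_{TT}$, so it is injective. Its range lies in $[0,1]^T$. Hence

$$\int\det(\beta\Sigma_{TT})\,d\tau_T\le1,$$

and so $\mathbb E\det\Sigma_{TT}\le(\phi/\beta)^{|T|}$. Summing over $T$ proves the lemma. ∎

**Theorem 3.2.** *There are $\sigma_0>0$ and $C$, depending only on $d,\Lambda,\omega$, with the following property. Let Assumptions A1–A4 hold with $\sigma\le\sigma_0$, and run PMA with $L_0=\lceil1/\sigma\rceil$. Recall that $q=\lceil\log_2(2/\varepsilon)\rceil$.*

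i) *Almost surely, (1) has a unique global minimizer $x^*$, and PMA stops with $\|\tilde x-x^*\|_\infty\le\varepsilon$.*

ii) *The expected number of operations is at most $Cnq^C$.*

iii) *For every $i$ and every $t\ge\ell$,*

$$\mathbb P\big(R_i>(q+4)t\big)\le\Lambda(qt)^d\,2^{-t^{1/16}}.$$

*Proof.* We have $\mathbb P(U_k\ne\emptyset)\le np_k\to0$, so the method stops almost surely. The final box contains all global minimizers, and $F$ is strongly convex on it by Lemma 3.1 ii). Together with Theorem 3.1, this proves i).

For ii), the initialization costs $C$ per index. Consider the refinement at $i$ at level $k$. Line 1 costs $L^C$. If it is passed, each convex subproblem also costs $L^C$, because its dimension, the variation of its objective and the logarithm of its inverse tolerance are polynomial in $L$. So it suffices to count evaluations of $\Psi$.

For each deterministic nonempty $S\subseteq\Omega$, define a function on the corresponding grid $\Gamma_t$ by

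$$v\mapsto\min\{F(x):x\in X^\circ,\ x_S=v\},$$

with $X^\circ$ as in (8). Let $Z_t(S)$ count the grid points at which it is within $2s4^{-t}$ of its minimum over the grid, where $s=|S|$.

Suppose that $S$ is the set used by the algorithm. Apply Lemma 3.3 ii) to a minimizer on $X^\circ$, and then use the rounding property. It follows that every cell retained at stage $t$ has a vertex counted by $Z_t(S)$. A vertex belongs to at most $2^s$ cells, each cell has $2^s$ children, and each child needs at most $2^s$ evaluations. The total number of evaluations is thus at most $8^sW(S)$, where

$$W(S)=\prod_{a\in S}\nu_a+\sum_{t<20L}Z_t(S).$$

For fixed $S$, condition on all data except the coordinate observations in $S$. This fixes the grid. Lemma 3.8, with $n_a=2^t\nu_a$, $\beta=4^t$, $\alpha=2s4^{-t}$ and $\phi=L_0^2$, gives

$$\mathbb EZ_t(S)^2\le(CL_0^2)^s\ \mathbb E\prod_{a\in S}\nu_a^2.$$

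Moreover, $\prod_{a\in S}\nu_a^2\le C^s\prod_{j\in E(S)}(1+|\xi_j|)^\Lambda$. The last product has at most $\Lambda s$ independent factors, each with bounded expectation. By Minkowski's inequality,

$$\big(\mathbb EW(S)^2\big)^{1/2}\le21L\,(CL_0)^s.$$

Since $8CL_0\le L_0^2$, the Cauchy-Schwarz inequality and Lemma 3.6 give

$$\sum_{\emptyset\ne S\subseteq\Omega}8^{|S|}\,\mathbb E\big[W(S)\mathbf 1_{\{S\subseteq U_k\}}\big]\le21L\,2^{-L^{1/8}}.$$

The expected cost of all refinements at $i$ is therefore at most

$$\sum_{k\ge0}L_k^C\big(p_k+2^{-L_k^{1/8}}\big)\le C.$$

In the output step, inspecting level $k$ and solving the convex problem cost $(q\ell_k)^C$, by (c). Level $k+1$ is inspected only if $N(i,q\ell_k)$ meets $U_k$. The expected cost for index $i$ is at most

$$(q\ell)^C+\sum_{k\ge0}(qL_{k+1})^C\Lambda(q\ell_k)^dp_k\le Cq^C.$$

Summing over $i$ proves ii).

For iii), let $k$ be the largest level with $\ell_k\le t$. If $R_i>(q+4)t$, then $N(i,q\ell_k)$ meets $U_k$. This has probability at most $\Lambda(qt)^dp_k$. Since $L_{k+1}>t$, we have $p_k=2^{-L_{k+1}^{1/16}}\le2^{-t^{1/16}}$. ∎

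## 4 Parallel Implementation and Examples

Consider the server/worker setting of [1]. The variables are partitioned into blocks $I_1,\dots,I_K$, and worker $s$ holds the measurements in $E(I_s)$. Let $\widehat E$ be the set of measurements that involve more than one block.

**Corollary 4.1.** *Under the assumptions of Theorem 3.2, let $\gamma\in(0,1)$ and $R=Cq\log^{16}(nq/\gamma)$. After one exchange, in which the workers receive at most $\Lambda^3|\widehat E|R^d$ measurements in total, the following holds with probability at least $1-\gamma$. Every worker computes its block of $x^*$ to accuracy $\varepsilon$, and certifies the result, without further communication.*

*Proof.* Give worker $s$ every measurement that involves a variable within distance $R$ of $I_s$. By Theorem 3.2 iii) and a union bound, all $R_i\le R$ with probability at least $1-\gamma$. By Theorem 3.1, each worker can then carry out the computations for its own indices.

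A variable outside $I_s$ but within distance $R$ of it is within distance $R$ of a variable of $I_s$ that appears in a coupling measurement. Over all blocks there are at most $\Lambda|\widehat E|$ variables of the latter kind. Each accounts for at most $\Lambda^2R^d$ measurements. ∎

The first example shows that the noise threshold does not make the problem convex.

**Example 4.1.** Let $f_i(x)=x_i$ and $f_{n+i}(x)=\sqrt{1+(x_i-1/2)^2}$, which is the distance from $(x_i,1)$ to $(1/2,0)$. Take $\bar x_i=3/4$ and Gaussian errors with any fixed $\sigma\in(0,\sigma_0]$. Assumptions A1–A4 hold with $\omega=1$.

If $y_i=1/2$ and $y_{n+i}=2.1$, the terms that involve $t=x_i-1/2$ add up to $t^2-2.1\sqrt{1+t^2}$ plus a constant. This function has two nondegenerate minimizers, $t=\pm\sqrt{0.1025}$. Both persist for nearby data, and the left one is better when $y_i<1/2$. Such data occur independently for each $i$, with positive probability.

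Hence there is $c>0$ such that, for large $n$ and with probability at least $1-e^{-cn}$, the function $F$ has at least $2^{cn}$ strict local minimizers. On the same event, the local minimizer nearest to the truth is not the global one.

The second example shows that small errors on average cannot replace random errors.

**Example 4.2.** Take a graph with $N$ vertices and maximum degree three, and insert $2N$ vertices into each edge. This raises the independence number by $N$ per original edge. In the new graph, balls of radius $t\ge1$ have at most $4t^2$ vertices. Use the residuals

$$x_i-\tfrac32\ \text{ and }\ x_i(1-x_i)+3\quad\text{for each vertex }i,\qquad x_ix_a+\tfrac32\quad\text{for each edge }ia.$$

Assumptions A1–A3 hold with absolute constants and $\bar x_i=1/2$, and all errors are bounded by a constant.

Since $\partial_i^2F\le-1$, every minimizer is a vertex of $X$. At the vertices, $F$ equals $-\sum_ix_i+2\sum_{ia}x_ix_a$ plus a constant. The global minimizers are therefore the maximum independent sets, and approximating one to within $1/3$ in each coordinate is NP-hard [18]. Adding exactly observed isolated variables makes the mean squared error arbitrarily small.

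## 5 Conclusion

For stably identifiable networks of polynomial growth with noisy coordinate observations, the global least squares estimate can be computed and certified in linear expected time, up to a noise level that does not depend on the size of the network. The estimate is also a local function of the measurements, so a nearly separable problem can be solved globally after one exchange of data near the block interfaces.

The result is theoretical. The constants are large, PMA has not been implemented, and we do not claim that $\sigma_0$ reaches the noise levels of the experiments in [1]. It remains open whether the coordinate observations and the tolerance intervals can be removed.
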